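# Ridge-Regularized Projected Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected Langevin dynamics sample from the entropic optimal transport plan. Their drift contains conditional expectations under the current law, so an implementation must estimate these by regression on the same particles that it moves. For such conditional McKean–Vlasov equations, the known rates are, to our knowledge, logarithmic in the number $N$ of particles and restricted to finite time. In this work, we show that with kernel ridge regression the reuse of particles costs only a factor independent of the ridge parameter. This gives propagation of chaos in relative entropy at the rate $N^{-2/(d+2)}$, up to logarithms, where $d$ is the dimension of the conditioning variable. No regularity of the solution is assumed, and no other regression estimator improves the exponent. For entropic transport on a cube with an analytic cost, we prove that the particles approach the optimal plan exponentially fast, up to an error $\operatorname{polylog}(N)/N$ that is uniform in time. This holds for every value of the entropic regularization.

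**MSC Subject Classification.** 49Q22, 60K35, 62G08, 65C35.

**Keywords.** Entropic optimal transport, particle-based sampling, conditional McKean–Vlasov equation, kernel ridge regression, propagation of chaos, convergence to equilibrium.

## 1. Introduction

Given two probability densities $\mu_1=e^{-V_1}$ and $\mu_2=e^{-V_2}$ in dimension $d$, a cost $c$ and a parameter $\varepsilon>0$, the entropic optimal transport problem asks for the plan

$$
\pi:=\operatorname*{arg\,min}_{\rho\text{ a coupling of }\mu_1,\mu_2}\ \int c\,d\rho+\varepsilon\,\mathrm{KL}(\rho|\mu_1\otimes\mu_2). \tag{1}
$$

This problem underlies much of the use of optimal transport in machine learning [Cut13]. Langevin sampling does not apply directly to $\pi$, because its density involves two unknown potentials. Conforti, Lacker and Pal [CLP23] removed this obstacle with the *projected Langevin dynamics*. After a change of time, these read

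$$
dX_{j,t}=\Big(-\nabla V_j(X_{j,t})-\tfrac1\varepsilon\nabla_jc(X_t)+\tfrac1\varepsilon\mathbb E[\nabla_jc(X_t)\mid X_{j,t}]\Big)dt+\sqrt2\,dW_{j,t},\qquad j=1,2. \tag{2}
$$

They showed that (2) preserves the marginals and converges to $\pi$, with an exponential rate for suitable marginals and large $\varepsilon$. See [SZ26] for an extension to weak transport. Equation (2) is an instance of the *conditional McKean–Vlasov equation*

$$
dX_t=\Big(b(X_t)+\sum_{j=1}^J\mathbb E\big[g_j(X_t)\mid S_j(X_t)\big]\Big)dt+\sqrt2\,dW_t. \tag{3}
$$

Equations of this type also describe adaptive biasing force samplers [JLR10] and Lagrangian models of turbulence [BJT11].

To turn (3) into an algorithm, one runs $N$ particles and replaces each conditional expectation by a regression fitted on them. The standard theory of regression does not cover this situation, since the data have been moved by all the earlier fits. The usual analysis first fixes the smoothing parameter, which makes the drift Lipschitz in the law. This was done for Nadaraya–Watson estimators in [BJT11, JLR10]. It was done for kernel ridge regression in [BBBS24], where the particles are shown to converge to the regularized equation at a fixed ridge. The closest work to ours is that of Arnese [Arn25], who proved quantitative propagation of chaos for equations of the form (3), using Nadaraya–Watson estimators and relative entropy.

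As far as we know, the rates of convergence to the unregularized equation available from these works are negative powers of $\log N$, on a finite horizon. The obstruction is that the Lipschitz constant diverges as the smoothing is removed, and Gronwall's inequality places it in an exponent. Two questions therefore remain. Does a particle approximation of (3) converge at a polynomial rate? And does a finite particle system for (2) stay close to $\pi$ for all large times?

In this work, we answer the first question in general and the second on the cube. To motivate the argument, note that the fitted values of kernel ridge regression are obtained by applying the matrix

$$
A=K(K+N\lambda\,\mathrm{Id})^{-1},\qquad 0\preceq A\preceq \mathrm{Id},
$$

to the responses, where $K$ is the Gram matrix. The relative entropy between the particle system and independent copies of (3) depends on the estimator only through these fitted values. Because $A$ is a contraction, their squared error has exponential moments of an order that does not depend on $\lambda$. We can thus compare the particles directly with (3), and no Lipschitz constant appears.

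We use several known ideas. The change of measure through exponential moments is that of Jabin and Wang [JW18]. Belomestny and Morozova [BM26] recently used an entropy argument of this kind to obtain polynomial rates for density-dependent drifts. A bound on the relative entropy between a ridge-regularized flow and the exact flow, in terms of an $L^2$ approximation error, appears in [HBSL22] for mean-field Stein variational dynamics. Our long-time argument splits the entropy into two scales, as in [GOVW09].

### 1.1. Summary of Contributions

1. We bound the relative entropy per particle by the time integral of a bias–variance risk for ridge regression on independent data (Theorem 1). The constants are explicit and do not depend on the dimension, the kernel or $\lambda$.
2. We deduce the rate $N^{-2/(d+2)}$, up to logarithms, on the whole space and with a merely measurable $b$ (Theorem 2). The exponent is optimal among plug-in regression schemes (Proposition 4).
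3. For (2) on a cube and every $\varepsilon>0$, we prove exponential convergence of the particle system to $\pi^{\otimes N}$, up to the regression risk *at equilibrium* (Theorem 3). For analytic costs, including the quadratic cost, the remaining error is $\operatorname{polylog}(N)/N$ per particle (Corollary 1).

### 1.2. Organization

Section 2 collects preliminaries. Section 3 defines the particle system and proves the main regression estimate. Section 4 contains the convergence results. They use the well-posedness and stability of the limiting equation, which are proved in Sections 5 and 6. Section 7 discusses time discretization and the limitations of our results.

### 1.3. Notations

- $|\cdot|$ is the Euclidean or Frobenius norm, and $\rho(\phi):=\int\phi\,d\rho$.
- $I(\rho|\gamma):=\int|\nabla\log\frac{d\rho}{d\gamma}|^2d\rho$ is the relative Fisher information.
- $\mathrm{Hel}^2(\rho,\gamma):=\int(\sqrt{d\rho}-\sqrt{d\gamma})^2$. Recall that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$.
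- A density on a cube is *regular* if it lies between two positive constants.
- Diffusions on a cube are normally reflected at the boundary. We omit the reflection term.
- Bold letters $\mathbf P$ denote laws of paths, and $\mathbf P_{[0,t]}$ is the restriction to $[0,t]$.

## 2. Preliminaries on Kernels and Relative Entropy

**Assumption K.** The kernel $k$ on $\mathbb R^d$ is continuous and positive semidefinite, and $k(u,u)\le1$.

This assumption is in force throughout. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$, and let $k_u:=k(u,\cdot)$. Vector-valued functions are treated coordinatewise. For a finite measure $\gamma$, define the covariance operator and the effective dimension [CDV07] by

$$
\Sigma_\gamma:=\int k_u\otimes k_u\,\gamma(du),\qquad \mathcal N_\lambda(\gamma):=\operatorname{tr}\big[\Sigma_\gamma(\Sigma_\gamma+\lambda)^{-1}\big].
$$

The Gaussian kernel of bandwidth $\ell$ is $e^{-|u-v|^2/4\ell^2}$. Its RKHS has the orthonormal basis [SC08, Section 4.4]

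$$
e_\alpha(u)=e^{-|u|^2/4\ell^2}\,u^\alpha\big/\sqrt{(2\ell^2)^{|\alpha|}\alpha!},\qquad\alpha\in\mathbb N_0^d. \tag{4}
$$

**Proposition 1.** *The effective dimension has the following properties.*

*(i) With the minimum taken over Hilbert–Schmidt operators on $\mathcal H$,*

$$
\mathcal N_\lambda(\gamma)=\min_R\Big\{\|R\|_{HS}^2+\frac1\lambda\int\|(\mathrm{Id}-R)k_u\|_{\mathcal H}^2\,\gamma(du)\Big\}.
$$

*In particular, if $\gamma'\le\Lambda\gamma$ with $\Lambda\ge1$, then $\mathcal N_\lambda(\gamma')\le\Lambda\mathcal N_\lambda(\gamma)$.*

*(ii) Adding one atom to $\gamma$ increases $\mathcal N_\lambda(\gamma)$ by at most $1$.*

*(iii) Let $k$ be Gaussian with bandwidth $\ell$, and let $Q$ be covered by $M$ balls of radius $\ell$. Then $\mathcal N_\lambda(\gamma)\le Mn^d+\lambda^{-1}(2^{-n}+\gamma(Q^c))$ for every probability measure $\gamma$ and integer $n\ge1$.*

*Proof.* (i) Let $(\sigma_l,\psi_l)$ be an eigenbasis of $\Sigma_\gamma$, and put $t_l=\langle R\psi_l,\psi_l\rangle$. The expression in braces is at least

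$$
\sum_l\Big(t_l^2+\frac{\sigma_l}\lambda(1-t_l)^2\Big)\ge\sum_l\frac{\sigma_l}{\sigma_l+\lambda}.
$$

Equality holds for $R=\Sigma_\gamma(\Sigma_\gamma+\lambda)^{-1}$.

(ii) Let $G=(\Sigma_\gamma+\lambda)^{-1}$. By the Sherman–Morrison formula, adding $v\otimes v$ to $\Sigma_\gamma$ increases $\mathcal N_\lambda$ by $\lambda\langle v,G^2v\rangle/(1+\langle v,Gv\rangle)$. This is at most $1$ because $\lambda G\preceq\mathrm{Id}$.

(iii) Let $|u|\le\ell$ and $z=|u|^2/2\ell^2\le1/2$. The squared distance from $k_u$ to the span of $\{e_\alpha:|\alpha|<n\}$ is $e^{-z}\sum_{p\ge n}z^p/p!\le2^{-n}$. This span has dimension at most $n^d$. Translate it to each of the $M$ centers, and apply (i) with $R$ the orthogonal projection onto the sum of these spaces. ∎

The next proposition lists standard facts. See [BGL14, CT06] for (i)–(iii) and [KS91, Section 5.3] for (iv). Item (v) follows from the theory of weak solutions and the Gaussian bounds in [Aro68], after unfolding the cube to a torus.

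**Proposition 2.**

*(i) For bounded $F$, $\mathbb E_PF\le\mathrm{KL}(P|Q)+\log\mathbb E_Qe^F$. In particular, if $0\le\phi\le a$, then*

$$
\mathbb E_P\sum_{i=1}^N\phi(X^i)\le a\,\mathrm{KL}(P|\rho^{\otimes N})+2N\rho(\phi). \tag{5}
$$

*(ii) If $P$ is exchangeable, its $n$-particle marginal has relative entropy at most $\frac nN\mathrm{KL}(P|\rho^{\otimes N})$ with respect to $\rho^{\otimes n}$.*

*(iii) A density $\gamma$ on a cube of side $a$ with $\sup\gamma\le\Lambda\inf\gamma$ satisfies the log-Sobolev inequality (LSI) $\mathrm{KL}(\cdot|\gamma)\le C\Lambda a^2I(\cdot|\gamma)$, with $C$ universal. A product of measures satisfies the LSI with the largest of their constants.*

*(iv) On $\mathbb R^n$ or a cube, the equation $dX_t=\beta_t(X_t)dt+\sqrt2\,dW_t$ has a unique weak solution if $\beta$ is Borel and of at most linear growth, uniformly in $t$. If $\beta-\beta'$ is bounded, then*

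$$
\mathrm{KL}(\mathbf P_{[0,t]}|\mathbf P'_{[0,t]})=\mathrm{KL}(P_0|P_0')+\frac14\mathbb E_{\mathbf P}\int_0^t|\beta_s-\beta'_s|^2(X_s)\,ds. \tag{6}
$$

*(v) On a cube, let $\beta=\nabla\log\Pi+v$, where $\Pi$ is a density with Lipschitz logarithm and $v$ is bounded. If $P_0$ is regular, then $h_t=dP_t/d\Pi$ is regular, locally uniformly in time, and $h\in L^2_{\rm loc}([0,\infty);H^1)$. Moreover, the following hold in integrated form, for all $\phi\in H^1$:*

$$
\frac d{dt}P_t(\phi)=-\int\nabla\phi\cdot(\nabla\log h_t-v_t)\,dP_t,\qquad
\frac d{dt}\mathrm{KL}(P_t|\Pi)=-\int\nabla\log h_t\cdot(\nabla\log h_t-v_t)\,dP_t. \tag{7}
$$

## 3. The Regularized Particle System

**Assumption A.** The state space $E$ is $\mathbb R^D$ or $[0,1]^D$. The maps $b,g_j:E\to\mathbb R^D$ and $S_j:E\to\mathbb R^d$ are Borel, with $|b(x)|\le L(1+|x|)$ and $|g_j|\le B$.

For a law $\rho$ on $E$, write $m_j[\rho](u):=\mathbb E_\rho[g_j(X)\mid S_j(X)=u]$. We always take versions that are bounded by $B$ and, along a flow of laws, jointly measurable in time and space. By Theorem 4 below, (3) has a unique weak solution for each initial law. We denote its law by $\mathbf P$ and its time marginals by $\rho_t$.

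Given $x^1,\dots,x^N\in E$ and $\lambda>0$, let

$$
\hat m_j:=\operatorname*{arg\,min}_{f\in\mathcal H^D}\ \frac1N\sum_{i=1}^N|f(S_j(x^i))-g_j(x^i)|^2+\lambda\|f\|_{\mathcal H}^2. \tag{8}
$$

As in [BBBS24], we consider the particle system

$$
dX^i_t=\Big(b(X^i_t)+\sum_{j=1}^J\hat m_{j,t}(S_j(X^i_t))\Big)dt+\sqrt2\,dW^i_t,\qquad i=1,\dots,N, \tag{9}
$$

where $\hat m_{j,t}$ is fitted on the current positions. The matrix of fitted values is $A_j\mathbf g_j$. Here $\mathbf g_j$ has rows $g_j(x^i)$, $A_j=K_j(K_j+N\lambda\,\mathrm{Id})^{-1}$, and $K_j$ is the Gram matrix of the points $S_j(x^i)$. Since $|A_j\mathbf g_j|^2\le NB^2$, the system is well posed and Markov, and it preserves exchangeability. We denote its law by $\mathbf P^N$ and its time marginals by $P^N_t$.

**Definition 1 (Regression risk).** Let $\gamma_j$ be the law of $S_j(X)$ under $\rho$. Define

$$
\mathcal A_j(\rho):=\inf\Big\{\|f-m_j[\rho]\|_{L^2(\gamma_j)}^2+\lambda\|f\|_{\mathcal H}^2:\ f\in\mathcal H^D,\ \|f-m_j[\rho]\|_{L^\infty(\gamma_j)}\le2B\Big\},
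$$

$$
\mathcal R_j(\rho):=\mathcal A_j(\rho)+\frac{8B^2\mathcal N_\lambda(\gamma_j)}N,\qquad\mathcal R(\rho):=\sum_{j=1}^J\mathcal R_j(\rho).
$$

Apart from the uniform constraint on $f$, this is the familiar bias–variance bound for $N$ independent samples from $\rho$. The next result shows that arbitrary dependence between the samples adds only a multiple of their relative entropy.

**Proposition 3.** *For every law $\rho$ on $E$, every law $P$ on $E^N$ and every $j$,*

$$
\mathbb E_P\sum_{i=1}^N\big|\hat m_j-m_j[\rho]\big|^2(S_j(X^i))\le56B^2\,\mathrm{KL}(P|\rho^{\otimes N})+4N\mathcal R_j(\rho).
$$

*Proof.* Drop the index $j$, and assume that $\mathsf H:=\mathrm{KL}(P|\rho^{\otimes N})$ is finite. Put $U_i=S(X^i)$ and $m=m[\rho]$. Let $\mathbf m$ have rows $m(U_i)$, and let $\xi=\mathbf g-\mathbf m$. The sum to be bounded is

$$
|A\mathbf g-\mathbf m|^2\le2|A\xi|^2+2|A\mathbf m-\mathbf m|^2. \tag{10}
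$$

**Step 1 (Noise).** Work under $\rho^{\otimes N}$ and condition on $U=(U_i)$. Then $A$ is fixed, and the rows of $\xi$ are independent and centered. Let $\xi'$ be a conditionally independent copy of $\xi$, and let $\sigma$ be a vector of independent uniform signs. By Jensen's inequality and symmetry,

$$
\mathbb E\big[e^{\theta|A\xi|^2}\,\big|\,U\big]\le\mathbb E\big[e^{\theta\sigma^\top Q\sigma}\,\big|\,U\big],\qquad\text{where}\quad z^\top Qz:=|A\operatorname{diag}(z)(\xi-\xi')|^2.
$$

The rows of $\xi-\xi'$ have norm at most $2B$, and $0\preceq A\preceq\mathrm{Id}$. Hence $0\preceq Q\preceq4B^2\mathrm{Id}$ and $\operatorname{tr}Q\le4B^2\operatorname{tr}A$.

Take $\theta=1/(16B^2)$ and linearize with a standard Gaussian vector $Z$, as in [HKZ12]:

$$
\mathbb E_\sigma e^{\theta\sigma^\top Q\sigma}=\mathbb E_Z\mathbb E_\sigma e^{\sqrt{2\theta}\,\sigma^\top Q^{1/2}Z}\le\mathbb E_Ze^{\theta Z^\top QZ}=\det(\mathrm{Id}-2\theta Q)^{-1/2}\le e^{\frac12\operatorname{tr}A}.
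$$

The last inequality uses $-\frac12\log(1-z)\le z$ on $[0,\frac12]$. Thus $\exp(\theta|A\xi|^2-\frac12\operatorname{tr}A)$ has expectation at most $1$ under $\rho^{\otimes N}$. Proposition 2(i) gives

$$
\mathbb E_P|A\xi|^2\le16B^2\mathsf H+8B^2\,\mathbb E_P\operatorname{tr}A.
$$

**Step 2 (Degrees of freedom).** We have $\operatorname{tr}A=\mathcal N_\lambda(\frac1N\sum_i\delta_{U_i})$. Let $R$ be optimal for $\gamma$ in Proposition 1(i), and put $\phi(u)=\|(\mathrm{Id}-R)k_u\|_{\mathcal H}^2/(N\lambda)$. Apply Proposition 1(i) to the atoms with $\phi(U_i)\le1$, and add the others using Proposition 1(ii). This gives

$$
\operatorname{tr}A\le\|R\|_{HS}^2+\sum_i\min\{1,\phi(U_i)\}.
$$

By (5), $\mathbb E_P\operatorname{tr}A\le\|R\|_{HS}^2+\mathsf H+2N\gamma(\phi)\le\mathsf H+2\mathcal N_\lambda(\gamma)$.

**Step 3 (Bias).** The rows of $A\mathbf m$ are the fitted values in (8) for the responses $m(U_i)$. Therefore, for every $f\in\mathcal H^D$,

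$$
|A\mathbf m-\mathbf m|^2\le\sum_i|f-m|^2(U_i)+N\lambda\|f\|_{\mathcal H}^2.
$$

For $f$ as in Definition 1, apply (5) with $a=4B^2$. Taking the infimum gives $\mathbb E_P|A\mathbf m-\mathbf m|^2\le4B^2\mathsf H+2N\mathcal A(\rho)$. Inserting the three bounds in (10) proves the claim. ∎

## 4. Convergence Results on Finite and Infinite Horizons

### 4.1. Relationship between the particle system and the exact dynamics

**Theorem 1 (Propagation of chaos).** *Suppose Assumption A holds. Let $\bar{\mathcal R}$ be a measurable function with $\mathcal R(\rho_t)\le\bar{\mathcal R}(t)$ for almost every $t$. Then, for all $N$, $\lambda$, $T$ and $P_0^N$,*

$$
\mathrm{KL}\big(\mathbf P^N_{[0,T]}\big|\mathbf P_{[0,T]}^{\otimes N}\big)\le e^{14J^2B^2T}\Big(\mathrm{KL}(P^N_0|\rho_0^{\otimes N})+JN\int_0^T\bar{\mathcal R}(t)\,dt\Big).
$$

*Proof of Theorem 1.* Let $\mathcal E(t)$ be the left-hand side with horizon $t$, and assume $\mathcal E(0)<\infty$. By (6),

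$$
\mathcal E(t)=\mathcal E(0)+\frac14\int_0^t\mathbb E\sum_i\Big|\sum_j(\hat m_{j,s}-m_j[\rho_s])(S_j(X_s^i))\Big|^2ds<\infty. \tag{11}
$$

Apply the Cauchy–Schwarz inequality in $j$, and then Proposition 3 with $P=P_s^N$ and $\rho=\rho_s$. Since $\mathrm{KL}(P_s^N|\rho_s^{\otimes N})\le\mathcal E(s)$, we obtain

$$
\mathcal E(t)\le\mathcal E(0)+\int_0^t\big(14J^2B^2\mathcal E(s)+JN\bar{\mathcal R}(s)\big)ds.
$$

Gronwall's inequality finishes the proof. ∎

**Remark 1.** Suppose that $P^N_0=\rho_0^{\otimes N}$ and that the functions $m_j[\rho_t]$ are bounded in $\mathcal H^D$. Then $\mathcal A_j=O(\lambda)$, while always $\mathcal N_\lambda\le1/\lambda$. The choice $\lambda=N^{-1/2}$ gives entropy $O(N^{-1/2})$ per particle in any dimension. We next remove this source condition.

### 4.2. Rates without regularity assumptions on the solution

**Theorem 2.** *Suppose Assumption A holds with $E=\mathbb R^D$. Let each $S_j$ be a projection onto $d$ of the coordinates, and let $g_j$ be $L$-Lipschitz in those coordinates. Let $\rho_0$ be a density with $\int\rho_0(|\log\rho_0|+e^{a|x|^2})\,dx<\infty$ for some $a>0$, and let $P_0^N=\rho_0^{\otimes N}$. Take the Gaussian kernel with $\ell=N^{-1/(d+2)}$, and take $\lambda=1/N$. Then, for $N\ge2$,*

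$$
\frac1N\mathrm{KL}\big(\mathbf P^N_{[0,T]}\big|\mathbf P_{[0,T]}^{\otimes N}\big)\le C\,N^{-2/(d+2)}(\log N)^{3d/2},
$$

*where $C$ depends only on $B,L,J,D,T$ and $\rho_0$.*

By Proposition 2(ii), the paths of any $n$ particles are then within $\sqrt n\,N^{-1/(d+2)}$ of independent solutions of (3) in total variation, up to constants and logarithms. The proof uses the following lemma, which needs no lower bound on densities.

**Lemma 1.** *For all laws $\rho,\rho'$ on $E$ and any versions bounded by $B$,*

$$
\int|m_j[\rho]-m_j[\rho']|^2(S_j(x))\,\rho(dx)\le16B^2\,\mathrm{Hel}^2(\rho,\rho').
$$

*Proof of Lemma 1.* Let $p^2$ and $q^2$ be the densities of $\rho$ and $\rho'$ with respect to $\nu=(\rho+\rho')/2$. Disintegrate $\nu$ along $S_j$ into laws $\nu_u$, and let $\|\cdot\|$ be the norm of $L^2(\nu_u)$. If $\|p\|$ and $\|q\|$ are positive, then

$$
\|p\|\,\big|m_j[\rho](u)-m_j[\rho'](u)\big|\le2B\|p\|\,\Big\|\frac p{\|p\|}-\frac q{\|q\|}\Big\|\le4B\|p-q\|.
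$$

The resulting inequality is immediate if either norm vanishes. Square it and integrate over $u$. ∎

*Proof of Theorem 2.* Gronwall's inequality gives $|X_t|\le C(1+|X_0|+\sup_{s\le T}|W_s|)$, so the laws $\rho_t$ are uniformly sub-Gaussian on $[0,T]$. We also use [BKRS15, Theorem 7.4.1]: for a Fokker–Planck equation with constant nondegenerate diffusion, the time integral of $I_t:=\int|\nabla\rho_t|^2/\rho_t$ is bounded in terms of the initial entropy, the second moments and the $L^2(\rho_t\,dt)$ norm of the drift. Hence $\int_0^TI_t\,dt\le C$.

Fix $j$ and $t$, and write $m=m_j[\rho_t]$ and $U=S_j(X_t)$. For $z\in\mathbb R^d$, let $\rho'$ be the density obtained from $\rho_t$ by adding $z$ to the conditioning coordinates of its argument. Then $\mathrm{Hel}^2(\rho_t,\rho')\le|z|^2I_t/4$. Moreover, a version of $m_j[\rho']$ lies within $L|z|$ of $m(\cdot+z)$. Lemma 1 gives

$$
\mathbb E|m(U+z)-m(U)|^2\le(2L^2+8B^2I_t)|z|^2. \tag{12}
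$$

Let $Z$ be an independent standard Gaussian vector. Choose a cube $Q$ of side $C\sqrt{\log N}$ such that each of $U$ and $U+\ell Z$ lies outside $Q$ with probability at most $1/N$. As in [ES13], we approximate by convolution and set

$$
f(u):=\mathbb E\big[(m1_Q)(u+\ell Z)\big].
$$

Then $|f|\le B$, so $|f-m|\le2B$. Jensen's inequality and (12) give $\mathbb E|f-m|^2(U)\le C\ell^2(1+I_t)+C/N$.

Let $\varphi_\ell$ be the density of $\ell Z$. Since $k(u,v)=C_d\ell^d\int\varphi_\ell(u-z)\varphi_\ell(v-z)\,dz$, we have

$$
\|f\|_{\mathcal H}^2\le C\ell^{-d}\|m1_Q\|_{L^2(\mathbb R^d)}^2\le C\ell^{-d}(\log N)^{d/2}.
$$

Finally, Proposition 1(iii) with $n=\lceil\log_2N\rceil$ bounds the effective dimension by $C\ell^{-d}(\log N)^{3d/2}$. Therefore

$$
\mathcal R(\rho_t)\le C\ell^2(1+I_t)+C\ell^{-d}(\log N)^{3d/2}/N,
$$

and Theorem 1 gives the result. ∎

We now show that changing the regression method cannot improve the exponent. Let $x=(u,y,z)\in\mathbb R^d\times\mathbb R\times\mathbb R$, and take

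$$
J=1,\qquad b=0,\qquad S(x)=u,\qquad g(x)=(0,0,m(u)+\xi(y)).
$$

Here $m$ is $1$-Lipschitz with $|m|\le1$. The function $\xi$ is $1$-periodic, takes values in $[-1,1]$, and maps the uniform law on $[0,1]$ to the density $\frac{15}{16}(1-r^2)_+^2$. Let $\rho_0=\mathcal N(0,\mathrm{Id})\otimes\mathrm{Unif}[0,1]\otimes\mathcal N(0,1)$. Theorem 2 applies uniformly to this family.

A *plug-in scheme* starts from $\rho_0^{\otimes N}$ and gives particle $i$ the drift $(0,0,\Psi_i)$. The function $\Psi_i$ is any bounded Borel function of time and of the current data $(S(X^l_t),g(X^l_t))_{l\le N}$.

**Proposition 4 (Lower bound).** *There is $\kappa=\kappa(d,T)>0$ such that, for every $N$ and every plug-in scheme, some $m$ as above satisfies*

$$
\frac1N\mathrm{KL}\big(\mathbf P^N_{[0,T]}\big|\mathbf P^{\otimes N}_{[0,T]}\big)\ge\kappa N^{-2/(d+2)}.
$$

*Proof of Proposition 4.* At each time the data form an i.i.d. regression sample. The design is $U^i\sim\mathcal N(0,(1+2t)\mathrm{Id})$, and the noise is independent with the density above. By (6), the relative entropy equals $\frac14\int_0^T\mathbb E\sum_i|\Psi_i-m(U^i)|^2dt$.

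We use Assouad's method [Tsy09]. Divide $[0,1]^d$ into cubes $Q_a$ of side $1/n$, and put $\chi_a=\operatorname{dist}(\cdot,Q_a^c)$. Let $m=\sum_a\omega_a\chi_a$ with independent uniform bits $\omega_a$. Fix $t$ and $a$, condition on the design and on the other bits, and put $\Delta_a=\sum_i\chi_a(U^i)^2$.

The square root of the noise density is in $H^1(\mathbb R)$. Hence the two possible laws of the responses are within $C\sqrt{\Delta_a}$ in Hellinger distance, and thus in total variation. For any estimate, the two possible losses on the points of $Q_a$ sum to at least $\Delta_a/2$. The expected loss on these points is therefore at least $\frac14\mathbb E[\Delta_a-C\Delta_a^{3/2}]$.

Uniformly in $t\le T$, we have $\mathbb E\Delta_a\asymp Nn^{-d-2}$ and $\mathbb E\Delta_a^2\le\mathbb E\Delta_a(\mathbb E\Delta_a+n^{-2})$. Take $n=\lceil C'N^{1/(d+2)}\rceil$ with $C'$ large. By the Cauchy–Schwarz inequality, $C\,\mathbb E\Delta_a^{3/2}\le\frac12\mathbb E\Delta_a$. Summing over $a$ and integrating in $t$ bounds the average of the relative entropy over $\omega$ from below by a constant times $Nn^{-2}$. ∎

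### 4.3. Convergence to the entropic transport plan

The bound in Theorem 1 grows exponentially with $T$. We now show that, for (2), the particle error does not accumulate.

**Assumption E.** The state space is $E=[0,1]^d\times[0,1]^d$. The potentials $V_1,V_2$ are Lipschitz on $[0,1]^d$, the cost $c$ is in $C^2(E)$, and $\varepsilon>0$.

The solution of (1) then has the form [Nut21]

$$
\pi=w\,\mu_1\otimes\mu_2,\qquad w=e^{(\varphi_1(x_1)+\varphi_2(x_2)-c(x))/\varepsilon},\qquad\int w\,d\mu_1\equiv\int w\,d\mu_2\equiv1, \tag{13}
$$

with bounded $\varphi_1,\varphi_2$. By the last two identities, these functions are as smooth as $c$.

Equation (2) is (3) with $J=2$, $S_j(x)=x_j$ and $g_j=\nabla_jc/\varepsilon$, placed in the $j$-th block. Fix a bound $B>0$ for $|g_1|$ and $|g_2|$. Differentiating (13) gives $m_j^*:=m_j[\pi]=\nabla\varphi_j/\varepsilon$. Thus the drift of (2) is

$$
\nabla\log\pi+\delta[\rho_t],\qquad\delta[\rho](x):=(\delta_1(x_1),\delta_2(x_2)),\qquad\delta_j:=m_j[\rho]-m_j^*.
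$$

By the bound on $g_j$ and Lemma 1,

$$
|\delta[\rho]|^2\le8B^2,\qquad\int|\delta[\rho]|^2d\rho\le32B^2\,\mathrm{KL}(\rho|\pi). \tag{14}
$$

If $\rho=h\pi$, we write $h_j$ for the density of the $j$-th marginal of $\rho$ with respect to $\mu_j$.

**Theorem 3 (Time-uniform convergence).** *Suppose Assumption E holds and the restrictions of functions in $\mathcal H$ are dense in $C([0,1]^d)$. There are constants $C,\kappa_0,\lambda_0>0$, depending only on $\mu_1,\mu_2,c,\varepsilon,B$ and $k$, with the following property. For all $N$, all $\lambda\le\lambda_0$, all exchangeable $P_0^N$ and all $t\ge0$,*

$$
\mathrm{KL}(P_t^N|\pi^{\otimes N})\le Ce^{-\kappa_0t}\,\mathrm{KL}(P_0^N|\pi^{\otimes N})+C\big(N\mathcal R(\pi)+\log(N+1)\big).
$$

Only the equilibrium regression functions $\nabla\varphi_j/\varepsilon$ enter the bias. They inherit the smoothness of the cost, even when the marginals are not smooth.

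**Corollary 1.** *Suppose Assumption E holds, and start the particles independently from $\mu_1\otimes\mu_2$. For all sufficiently large $N$ and all $t\ge0$,*

$$
\frac1N\mathrm{KL}(P_t^N|\pi^{\otimes N})\le C(e^{-\kappa_0t}+r_N)
$$

*in each of the following cases.*

*(i) The cost is $C^{s+1}$ for an integer $s>d/2$, $k$ is a Matérn kernel with RKHS $H^s(\mathbb R^d)$, and $\lambda=r_N=N^{-2s/(2s+d)}$.*

*(ii) The cost is real analytic near $E$, $k$ is a Gaussian kernel of any fixed bandwidth, $\lambda=e^{-(\log N)^2}$, and $r_N=(\log N)^{2d}/N$.*

We need two lemmas. The first writes an exchangeable law as a mixture of nearly independent laws. It allows us to restart Theorem 1 from a small *fraction* of the current error.

**Lemma 2.** *For each $\eta\in(0,1)$ there are constants $M,\Lambda$, independent of $N$, with the following property. Let $P$ be an exchangeable law on $E^N$ with a regular density in $H^1$. Put $\mathsf H=\mathrm{KL}(P|\pi^{\otimes N})$ and $\mathsf I=I(P|\pi^{\otimes N})$. There are a finitely valued statistic $\omega$ and laws $\rho^\omega$ with $\Lambda^{-1}\pi\le\rho^\omega\le\Lambda\pi$ such that, with $P^\omega=P(\cdot\mid\omega)$,*

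$$
N\,\mathbb E\,\mathrm{KL}(\rho^\omega|\pi)\le\mathsf H+M\log(N+1), \tag{15}
$$

$$
\mathbb E\,\mathrm{KL}\big(P^\omega|(\rho^\omega)^{\otimes N}\big)\le\eta(\mathsf H+\mathsf I)+2M\log(N+1). \tag{16}
$$

*Proof of Lemma 2.* Divide $E$ into $M$ congruent cubes $E_a$. Put $p_a=\pi(E_a)$ and $\pi_a=\pi(\cdot\mid E_a)$. By Proposition 2(iii), we may take the cubes so small that $\mathrm{KL}(\cdot|\pi_a)\le\eta I(\cdot|\pi_a)$ for all $a$. Let $a_i$ be the label of the cube containing $X^i$, and let $\omega$ be the empirical distribution of the labels. Define

$$
\bar\omega=(1-\eta)\omega+\eta p,\qquad\rho^\omega=\sum_a\bar\omega_a\pi_a,\qquad\Lambda=\max\{1/\eta,\ 1/\min_ap_a\}.
$$

We use the method of types [CT06, Section 11.1]. The statistic $\omega$ takes at most $(N+1)^M$ values. For i.i.d. labels with law $q$, the value $\omega$ has probability between $(N+1)^{-M}e^{-N\mathrm{KL}(\omega|q)}$ and $e^{-N\mathrm{KL}(\omega|q)}$. The data processing inequality therefore gives

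$$
\mathsf H\ge N\,\mathbb E\,\mathrm{KL}(\omega|p)-M\log(N+1). \tag{17}
$$

Since $\mathrm{KL}(\rho^\omega|\pi)=\mathrm{KL}(\bar\omega|p)\le\mathrm{KL}(\omega|p)$, this proves (15).

For (16), apply the chain rule to the labels and then to the positions. By exchangeability, the labels are uniform under $P^\omega$ on the sequences of type $\omega$. The law $\bar\omega^{\otimes N}$ is constant on these sequences. Thus the labels contribute

$$
-\log\bar\omega^{\otimes N}(\text{type}=\omega)\le N\mathrm{KL}(\omega|\bar\omega)+M\log(N+1)\le\eta N\mathrm{KL}(\omega|p)+M\log(N+1),
$$

where the last step uses convexity. By (17), the expectation of this is at most $\eta\mathsf H+2M\log(N+1)$.

Given the labels, both $(\rho^\omega)^{\otimes N}$ and $\pi^{\otimes N}$ have the conditional law $\bigotimes_i\pi_{a_i}$. This law satisfies the LSI with constant $\eta$. The conditional Fisher informations of $P$ relative to it average to $\mathsf I$. Hence the positions contribute at most $\eta\mathsf I$. ∎

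The second lemma controls the risk away from equilibrium. Let $\mathcal R'$ be the risk of Definition 1 with $B$ replaced by $4B$, which is also a bound for the $g_j$.

**Lemma 3.** *Under the assumptions of Theorem 3, for all $\Lambda\ge1$ and $\eta>0$ there is $\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$ and $\rho=h\pi$, where $h\in H^1$ is regular and $\Lambda^{-1}\le h_1,h_2\le\Lambda$, then*

$$
\mathcal R'(\rho)\le16\Lambda\mathcal R(\pi)+\eta I(\rho|\pi).
$$

*Proof of Lemma 3.* We have $\nabla_1w=(m_1^*-g_1)w$ and $\int\nabla_1w\,d\mu_2=0$. Hence

$$
h_1=1+\int(h-1)w\,d\mu_2,\qquad\delta_1=-\frac1{h_1}\int(h-1)\nabla_1w\,d\mu_2.
$$

Since $w$ is positive and $C^2$, and $|\delta_1|\le2B$, it follows that

$$
|\delta_1|+|\nabla\delta_1|\le C\Lambda\int(|h-1|+|\nabla h|)\,w\,d\mu_2.
$$

By the Cauchy–Schwarz inequality, the square of the last integral is at most

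$$
4(h_1+1)\int\Big((\sqrt h-1)^2+\frac{|\nabla h|^2}h\Big)w\,d\mu_2.
$$

Integrate in $x_1$ and use $\mathrm{Hel}^2\le\mathrm{KL}$ and the LSI for $\pi$. With the same argument for $\delta_2$, we obtain

$$
\|\delta_j\|_{H^1}^2\le C_\Lambda I(\rho|\pi),\qquad j=1,2. \tag{18}
$$

Let $F_n$ be the tensor Fejér mean of order $n$ for the cosine series on $[0,1]^d$. It is a contraction on $L^\infty$, and $\|F_n\phi-\phi\|_{L^2}\le Cn^{-1}\|\phi\|_{H^1}$. Given $\theta>0$, take $n$ large. Then replace each of the finitely many cosines in $F_n\delta_j$ by a fixed, uniformly close element of $\mathcal H$. This produces $f_j$ with

$$
\|f_j-\delta_j\|_{L^2}\le\theta\|\delta_j\|_{H^1},\qquad\|f_j\|_{\mathcal H}\le C_\theta\|\delta_j\|_{L^2},\qquad\|f_j\|_\infty\le2\|\delta_j\|_\infty\le4B.
$$

Let $f_j^*$ be admissible in the definition of $\mathcal A_j(\pi)$. Then $f_j^*+f_j$ is uniformly within $8B$ of $m_j[\rho]$, so it is admissible for $\mathcal R'(\rho)$. By (18), its penalized error is at most

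$$
2\Lambda\big(\|f_j^*-m_j^*\|_{L^2(\mu_j)}^2+\lambda\|f_j^*\|_{\mathcal H}^2\big)+C_\Lambda(\theta^2+\lambda C_\theta^2)I(\rho|\pi).
$$

Choose $\theta$, and then $\lambda_0$, so that the last coefficient is at most $\eta/2$. Take the infimum over $f_j^*$, and bound the effective dimensions by Proposition 1(i). ∎

*Proof of Theorem 3.* We may assume that $P_0^N$ is regular. Indeed, truncating an initial density of finite entropy from above and below, and normalizing, approximates it in total variation and in entropy. The bound passes to the limit by lower semicontinuity.

Write

$$
\mathsf H(t)=\mathrm{KL}(P_t^N|\pi^{\otimes N}),\qquad\mathsf I(t)=I(P^N_t|\pi^{\otimes N}),\qquad\Gamma=N\mathcal R(\pi)+\log(N+1).
$$

We will choose $T\ge1$, then $\eta$, then $\lambda_0$. Constants without subscripts do not depend on these three choices, and no constant depends on $N$, $\lambda$ or $t$.

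**Step 1 (A restart time).** The drift of (9) is $\nabla\log\pi^{\otimes N}+v$, where $v$ has blocks $(\hat m_j-m_j^*)(x_j^i)$. By (7) and Proposition 3,

$$
\mathsf H'\le-\tfrac12\mathsf I+\tfrac12\mathbb E|v|^2,\qquad\mathbb E|v|^2\le112B^2\mathsf H+4N\mathcal R(\pi). \tag{19}
$$

Consequently

$$
\mathsf H(t+s)\le e^{Cs}(\mathsf H(t)+\Gamma),\qquad\int_t^{t+1}\mathsf I\le C(\mathsf H(t)+\Gamma). \tag{20}
$$

Fix $t$ and put $G=\mathsf H(t)+\Gamma$. There is $\tau\in[t,t+1]$ such that the density of $P^N_\tau$ is in $H^1$ and $\mathsf H(\tau)+\mathsf I(\tau)\le CG$.

**Step 2 (Comparison with exact flows).** Apply Lemma 2 to $P^N_\tau$, and let $\rho_s^\omega$ be the law of the solution of (2) started from $\rho^\omega$. By Theorem 5 below, its marginal densities remain in $[\Lambda^{-1},\Lambda]$. The same theorem and (15) give

$$
N\,\mathbb E\,\mathrm{KL}(\rho_s^\omega|\pi)\le Ce^{-\kappa s}G+C_\eta\Gamma,\qquad N\,\mathbb E\int_0^\infty I(\rho^\omega_s|\pi)\,ds\le CG+C_\eta\Gamma. \tag{21}
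$$

Conditionally on $\omega$, the particles after time $\tau$ solve (9) with initial law $P^\omega$. Let $\mathcal E^\omega$ be the relative entropy of their paths on $[\tau,\tau+T]$ with respect to $N$ independent solutions of (2) started from $\rho^\omega$. Apply Theorem 1 with $4B$ in place of $B$. Bound the initial term by (16), and bound the risk by Lemma 3 and (21). For $\lambda\le\lambda_0(\eta)$, this gives

$$
\bar{\mathcal E}:=\mathbb E\,\mathcal E^\omega\le C\eta e^{CT}G+C_{\eta,T}\Gamma. \tag{22}
$$

**Step 3 (Decay of the drift error).** Let $\boldsymbol\delta_s$ have blocks $\delta[\rho_s^\omega](X^i_{\tau+s})$, and let $v_{\tau+s}$ be the value of $v$ at time $\tau+s$. By (11),

$$
\int_0^T\mathbb E|v_{\tau+s}-\boldsymbol\delta_s|^2ds\le4\bar{\mathcal E}.
$$

Next apply (5) conditionally on $\omega$, and use (14) and (21). For $s\le T$,

$$
\mathbb E|\boldsymbol\delta_s|^2\le8B^2\bar{\mathcal E}+64B^2N\,\mathbb E\,\mathrm{KL}(\rho_s^\omega|\pi)\le C\bar{\mathcal E}+Ce^{-\kappa s}G+C_\eta\Gamma.
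$$

**Step 4 (Contraction).** The law $\pi^{\otimes N}$ satisfies an LSI with a constant independent of $N$. After decreasing $\kappa$, the first inequality in (19) therefore gives $\mathsf H'\le-2\kappa\mathsf H+\frac12\mathbb E|v|^2$. By Step 3 and (22),

$$
\begin{aligned}
\mathsf H(\tau+T)&\le e^{-2\kappa T}\mathsf H(\tau)+\int_0^Te^{-2\kappa(T-s)}\,\mathbb E\big[|v_{\tau+s}-\boldsymbol\delta_s|^2+|\boldsymbol\delta_s|^2\big]ds\\
&\le C\big(e^{-\kappa T}+\eta e^{CT}\big)G+C_{\eta,T}\Gamma.
\end{aligned}
$$

Choose $T$ so that $Ce^{-\kappa T}\le\frac14$, and then $\eta$ so that $C\eta e^{CT}\le\frac14$. This fixes $\lambda_0$. We have shown that for each $t$ there is $t'\in[t+T,t+T+1]$ with

$$
\mathsf H(t')\le\tfrac12\mathsf H(t)+C'\Gamma.
$$

Starting from $t_0=0$, we obtain times $t_n$ with gaps in $[T,T+1]$ and $\mathsf H(t_n)\le2^{-n}\mathsf H(0)+2C'\Gamma$. The first bound in (20) covers the intermediate times. This proves the theorem with $\kappa_0=(\log2)/(T+1)$. ∎

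*Proof of Corollary 1.* The initial entropy is at most $N\|\log w\|_\infty$, and both kernels satisfy the density assumption. It remains to bound $\mathcal R(\pi)$.

In case (i), $m_j^*$ is $C^s$ and extends to $H^s(\mathbb R^d)$, so $\mathcal A_j(\pi)\le C\lambda$. Since $\mu_j$ has a bounded density on the cube, the $l$-th eigenvalue of $\Sigma_{\mu_j}$ is $O(l^{-2s/d})$. Hence $\mathcal N_\lambda(\mu_j)\le C\lambda^{-d/2s}$ and $\mathcal R(\pi)\le Cr_N$.

In case (ii), (13) gives

$$
e^{-\varphi_1(u)/\varepsilon}=\int e^{(\varphi_2(y)-c(u,y))/\varepsilon}\mu_2(dy),
$$

and similarly for $\varphi_2$. Thus $e^{|u|^2/4\ell^2}m_j^*(u)$ extends holomorphically to a neighborhood of the cube, and its Chebyshev coefficients decay geometrically. Truncating at degree $n=\lceil C\log N\rceil$ gives a polynomial $q$ with uniform error at most $1/N$ and monomial coefficients at most $e^{Cn}$.

By (4), the function $f=e^{-|u|^2/4\ell^2}q$ satisfies $\|f\|_{\mathcal H}^2\le e^{Cn\log n}$. Therefore $\mathcal A_j(\pi)\le1/N$ for large $N$. Proposition 1(iii) gives $\mathcal N_\lambda(\mu_j)\le C(\log N)^{2d}$. ∎

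**Remark 2 (Monte Carlo accuracy).** Let $|\phi|\le1$ and $Z=\frac1N\sum_i\phi(X^i)-\pi(\phi)$. Hoeffding's lemma gives $\mathbb E_{\pi^{\otimes N}}e^{NZ^2/4}\le\sqrt2$. In case (ii), Proposition 2(i) then yields

$$
\mathbb E\Big|\frac1N\sum_{i=1}^N\phi(X_t^i)-\pi(\phi)\Big|^2\le C\,\frac{(\log N)^{2d}}N\qquad\text{for all }t\ge\frac{\log N}{\kappa_0}.
$$

Up to the logarithm, this is the accuracy of $N$ exact independent samples from the unknown plan.

## 5. Existence and Uniqueness

Well-posedness of equations of the form (3) has been studied in [BJ18, CLP23]. We give a short proof under our assumptions.

**Theorem 4.** *Under Assumption A, equation (3) has a unique weak solution for every initial law.*

*Proof of Theorem 4.* Fix $T$ and the initial law. For a path law with marginals $\rho_t$, let $\Phi$ return the law of the diffusion with drift $b+\sum_jm_j[\rho_t]\circ S_j$. Start from the law $\mathbf P^0$ with drift $b$, and put $\mathbf P^{n+1}=\Phi(\mathbf P^n)$. Let $e_n(t)=\mathrm{Hel}^2(\mathbf P^n_{[0,t]},\mathbf P^{n+1}_{[0,t]})$. By (6) and Lemma 1,

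$$
e_n(t)\le\mathrm{KL}(\mathbf P^n_{[0,t]}|\mathbf P^{n+1}_{[0,t]})\le\frac J4\sum_j\int_0^t\!\!\int|m_j[\rho^n_s]-m_j[\rho_s^{n-1}]|^2\circ S_j\,d\rho_s^n\,ds\le4J^2B^2\int_0^te_{n-1}(s)\,ds.
$$

Thus $\sum_n\sqrt{e_n(T)}<\infty$, and $\mathbf P^n$ converges in Hellinger distance to some $\mathbf P$. The same estimate, with $m_j[\rho_s^{n+1}]$ inserted between $m_j[\rho_s^n]$ and $m_j[\rho_s]$, gives

$$
\mathrm{Hel}^2(\mathbf P^{n+1},\Phi(\mathbf P))\le C\big(e_n(T)+\mathrm{Hel}^2(\mathbf P^{n+1},\mathbf P)\big)\to0.
$$

Hence $\Phi(\mathbf P)=\mathbf P$. The squared Hellinger distance $e(t)$ between two solutions satisfies $e(t)\le4J^2B^2\int_0^te$, so it vanishes. ∎

## 6. Stability

The laws $\rho^\omega$ in Lemma 2 need not be couplings of $\mu_1$ and $\mu_2$. We therefore need exponential stability of (2) outside the set of couplings, with constants that do not depend on bounds for the initial density.

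**Theorem 5.** *Under Assumption E, there are $C,\kappa>0$ such that every solution of (2) with regular initial law satisfies*

$$
\mathrm{KL}(\rho_t|\pi)\le Ce^{-\kappa t}\mathrm{KL}(\rho_0|\pi),\qquad\int_0^\infty I(\rho_t|\pi)\,dt\le C\,\mathrm{KL}(\rho_0|\pi).
$$

*Moreover, constant upper and lower bounds on $h_1$ and $h_2$ are preserved in time.*

Let $\rho=h\pi$ with $h\in H^1$ regular. Differentiating $h_1=\int hw\,d\mu_2$, and likewise $h_2$, gives the decomposition

$$
\nabla_j\log h=\zeta_j+\nabla\log h_j+\delta_j,\qquad\text{where}\quad\mathbb E_\rho[\zeta_j\mid X_j]=0. \tag{23}
$$

Define

$$
\mathsf K_j=\mathrm{KL}(h_j\mu_j|\mu_j),\qquad\mathcal I=\sum_jI(h_j\mu_j|\mu_j),\qquad\mathcal D=\mathcal I+\sum_j\mathbb E_\rho|\zeta_j|^2.
$$

On couplings, $\mathcal D$ is the projected Fisher information of [CLP23].

**Lemma 4.** *There is a constant $C_0$, independent of $\rho$, such that $\mathrm{KL}(\rho|\pi)\le C_0\mathcal D$.*

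*Proof of Lemma 4.* Let $\bar w^{-1}\le w\le\bar w$, and put $\tilde h(x_1)=\int h\,d\mu_2$. Let $a$ be the function $\log(\tilde h/h_1)$, shifted so that $\mu_1(a)=0$. Then $|a|\le2\log\bar w$.

For fixed $x_1$, let $\tilde{\mathbb E}$ denote expectation under the law $h(x_1,\cdot)\mu_2/\tilde h(x_1)$. Its density with respect to $\rho(dx_2\mid x_1)$ is at most $\bar w^2$. By (23), $\nabla a=\tilde{\mathbb E}\zeta_1+\delta_1$. Therefore

$$
\mathbb E_\rho|\nabla_1\log h-\nabla a|^2=\mathbb E_\rho|\zeta_1-\tilde{\mathbb E}\zeta_1+\nabla\log h_1|^2\le C\mathcal D. \tag{24}
$$

Define

$$
\beta(x_2)=\log\mathbb E_\pi[e^{a(X_1)}\mid X_2=x_2],\qquad q(dx_1\mid x_2)=e^{a(x_1)-\beta(x_2)}\pi(dx_1\mid x_2).
$$

The densities of the laws $q(\cdot\mid x_2)$ lie between positive constants independent of $\rho$ and $x_2$, so these laws satisfy a common LSI. The left-hand side of (24) is the average Fisher information of $\rho(\cdot\mid X_2)$ relative to $q(\cdot\mid X_2)$. The chain rule thus gives

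$$
\begin{aligned}
\mathrm{KL}(\rho|\pi)&=\mathsf K_2+\mathbb E_\rho\,\mathrm{KL}\big(\rho(\cdot\mid X_2)\,\big|\,q(\cdot\mid X_2)\big)+\mathbb E_\rho[a(X_1)-\beta(X_2)]\\
&\le\mathsf K_2+C\mathcal D+\mathbb E_\rho[a(X_1)-\beta(X_2)].
\end{aligned} \tag{25}
$$

It remains to bound the last term. Write $\|a\|$ for the norm in $L^2(\mu_1)$. Since $a$ is uniformly bounded,

$$
\beta\ge\mathbb E_\pi[a\mid X_2]+C^{-1}\operatorname{Var}_\pi(a\mid X_2),\qquad\operatorname{Var}_\pi(a\mid X_2)\ge\bar w^{-1}\|a\|^2,\qquad\|\beta\|_\infty\le C\|a\|.
$$

The first two bounds give $\mu_2(\beta)\ge2\kappa_1\|a\|^2$ for a constant $\kappa_1>0$. The third bound and Pinsker's inequality then give

$$
\mathbb E_\rho\beta\ge2\kappa_1\|a\|^2-C\|a\|\sqrt{\mathsf K_2}\ge\kappa_1\|a\|^2-C\mathsf K_2.
$$

For a sufficiently small constant $\theta>0$, Proposition 2(i) and $\mu_1(a)=0$ give

$$
\mathbb E_\rho a\le\theta^{-1}\mathsf K_1+\theta^{-1}\log\mu_1(e^{\theta a})\le\theta^{-1}\mathsf K_1+\kappa_1\|a\|^2.
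$$

So the last term in (25) is at most $C(\mathsf K_1+\mathsf K_2)$. The LSIs for the marginals give $\mathsf K_1+\mathsf K_2\le C\mathcal I$, which proves the lemma. ∎

*Proof of Theorem 5.* Apply the first identity in (7) to a function $\phi(x_j)$. By (23),

$$
\frac d{dt}\int\phi\,h_j\,d\mu_j=-\int\nabla\phi\cdot\nabla h_j\,d\mu_j.
$$

Thus $h_j$ evolves under the reflected Langevin semigroup of $\mu_j$. This semigroup preserves constant bounds, and $(\mathsf K_1+\mathsf K_2)'=-\mathcal I$.

Let $\mathsf K=\mathrm{KL}(\rho_t|\pi)$. The second identity in (7), together with (23), (14) and Lemma 4, gives

$$
\mathsf K'=-\mathcal D-\sum_j\mathbb E_{\rho_t}[\delta_j\cdot\nabla\log h_j]\le-\frac{\mathsf K}{C_0}+\sqrt{32B^2\mathsf K\,\mathcal I}\le-\frac{\mathsf K}{2C_0}+16C_0B^2\mathcal I.
$$

Hence $\mathcal L:=\mathsf K+16C_0B^2(\mathsf K_1+\mathsf K_2)$ satisfies $\mathcal L'\le-\mathsf K/(2C_0)$. By data processing, $\mathsf K\le\mathcal L\le(1+32C_0B^2)\mathsf K$, and exponential decay follows. Finally, (7) and (14) give $\mathsf K'\le-\frac12I(\rho_t|\pi)+16B^2\mathsf K$. Integrating this inequality proves the second bound. ∎

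## 7. Time Discretization: A Practical Algorithm

On $\mathbb R^D$, the Euler scheme for (9) with step size $\Delta$ is

$$
X^i_{n+1}=X_n^i+\Delta\Big(b(X_n^i)+\sum_{j=1}^J\big[K_{j,n}(K_{j,n}+N\lambda\,\mathrm{Id})^{-1}\mathbf g_{j,n}\big]_i\Big)+\sqrt{2\Delta}\,Z_n^i,
$$

with independent standard Gaussian vectors $Z_n^i$. Each step factorizes $J$ positive definite matrices of size $N$, at a cost of $O(N^3)$ each.

Let $\rho^n$ be the laws of the corresponding one-particle chain with exact conditional expectations. The chain rule for relative entropy gives (11) with the integral replaced by a sum, and Proposition 3 applies at each step. The relative entropy between the first $n$ steps of the scheme and $N$ independent exact chains is therefore at most

$$
e^{14J^2B^2n\Delta}\Big(\mathrm{KL}(P_0^N|\rho_0^{\otimes N})+JN\Delta\sum_{l<n}\mathcal R(\rho^l)\Big).
$$

This bound imposes no relation between $\Delta$ and $\lambda$.

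Our results have the following limitations.

- We do not bound the discretization error between the exact chain and (3).
- The proofs use bounded responses and nondegenerate additive noise. They cover the quadratic cost on a cube but not on the whole space, and they do not cover conditional expectations in the diffusion coefficient.
- Proposition 4 concerns path laws. Laws at a single time may converge faster.
- The constants in Theorem 3 deteriorate rapidly as $\varepsilon\to0$ and as $d$ grows. We leave open whether they can be made polynomial in $1/\varepsilon$.

## References

[Arn25] M. Arnese. Regularity and propagation of chaos for conditional McKean–Vlasov equations. arXiv:2507.22222, 2025.

[Aro68] D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22, 1968.

[BBBS24] C. Bayer, D. Belomestny, O. Butkovsky and J. Schoenmakers. A reproducing kernel Hilbert space approach to singular local stochastic volatility McKean–Vlasov models. *Finance Stoch.*, 28, 2024.

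[BGL14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BJ18] M. Bossy and J.-F. Jabir. On the wellposedness of some McKean models with moderated or singular diffusion coefficient. arXiv:1809.01742, 2018.

[BJT11] M. Bossy, J.-F. Jabir and D. Talay. On conditional McKean Lagrangian stochastic models. *Probab. Theory Related Fields*, 151, 2011.

[BKRS15] V. Bogachev, N. Krylov, M. Röckner and S. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.

[BM26] D. Belomestny and E. Morozova. Density-dependent McKean–Vlasov diffusions: subgaussian occupancy bounds and polynomial propagation of chaos. arXiv:2607.19583, 2026.

[CDV07] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7, 2007.

[CLP23] G. Conforti, D. Lacker and S. Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598, 2023.

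[CT06] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[Cut13] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

[ES13] M. Eberts and I. Steinwart. Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.*, 7, 2013.

[GOVW09] N. Grunewald, F. Otto, C. Villani and M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 2009.

[HBSL22] Y. He, K. Balasubramanian, B. Sriperumbudur and J. Lu. Regularized Stein variational gradient flow. arXiv:2211.07861, 2022.

[HKZ12] D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, 2012.

[JLR10] B. Jourdain, T. Lelièvre and R. Roux. Existence, uniqueness and convergence of a particle approximation for the adaptive biasing force process. *ESAIM Math. Model. Numer. Anal.*, 44, 2010.

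[JW18] P.-E. Jabin and Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.*, 214, 2018.

[KS91] I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[Nut21] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2021.

[SC08] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[SZ26] N. Sauldubois and X. Zhang. Projected McKean–Vlasov dynamics for entropic weak optimal transport. arXiv:2605.30560, 2026.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
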